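# What's Not in the Data? The Sample Complexity of Learning Proximal Operators for Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned proximal networks aim to learn the proximal operator of the true log-prior from clean samples, so that Plug-and-Play methods return maximum a posteriori (MAP) reconstructions. We ask how many samples any method needs for this task, even when it is given a finite list of candidate priors that contains the truth. For each smooth, possibly nonconvex log-prior whose MAP objective is strongly convex, the answer is the reciprocal of an *overlap* between the data distribution and the distribution of its own reconstructions, up to polynomial factors and a rescaling of accuracy and confidence. Two candidates already force this cost, and a new training rule attains it.

For denoising in dimension $n$, under a Poincaré inequality and a third-order smoothness bound, the leading exponent at fine accuracy is the relative entropy between these two distributions. For smooth priors with concentrated energy and small noise level $\sigma$, the error has a floor of order $\sigma^4$ per pixel, and going below it costs $\exp(\Theta(\sigma^4n))$ samples, up to polynomial factors.

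When a constant fraction of the measurements is missing, a bounded Hessian alone implies hardness. Next to every such prior lie priors for which subexponentially many samples do not suffice to approach any stationary reconstruction of bounded energy. In contrast, the posterior mean of any strongly log-concave prior of bounded energy can be learned to fixed per-pixel accuracy from polynomially many samples.

## 1 Introduction

Variational methods solve inverse problems by balancing a data fidelity term against a regularizer. If the regularizer is the negative log-density of the signals, the result is the MAP estimate. Plug-and-Play (PnP) methods replace the proximal operator of the regularizer with a trained denoiser (Venkatakrishnan et al., 2013). This works well, but a denoiser trained with the squared loss is the proximal operator of something other than the true log-prior (Gribonval, 2011).

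Fang, Buchanan and Sulam (2024) set out to close this gap. Their learned proximal networks (LPN) are proximal operators by construction, and their proximal matching loss recovers the correct operator in a limit that presumes access to the whole distribution. Pesme et al. (2025) reach the same operator from accurate score functions. Both results leave the basic statistical questions open. *Do samples from a prior contain the information needed to evaluate its proximal operator? If so, how many are needed, and do they also determine the reconstructions that PnP is meant to find?* Related works are discussed in Appendix A.

In this work, we answer these questions one prior at a time. The obstacle is that training samples and MAP reconstructions occupy different regions of space. We first show that, when the energy of the prior concentrates, adding one radial unit to an LPN changes its output on almost all noisy inputs while changing its prior by an exponentially small amount. We then prove that this mismatch is the only obstacle: for finite classes of smooth priors with strongly convex MAP objectives, it determines the sample complexity. Finally, we show that in underdetermined problems it affects every smooth prior, every regularization weight and every stationary point of bounded energy. These bounds differ from the usual curse of dimensionality, since they already hold with two known candidates.

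## 2 Background

Let $x\in\mathbb R^n$ have density $p=e^{-R}$ and law $P$. We call $R$ the *log-prior*, and say it is *$L$-smooth* if it is $C^2$ with $\|\nabla^2R\|\le L$ everywhere. We observe $y=Ax+\sigma v$, where $v\sim\mathcal N(0,I)$ is independent of $x$. The MAP reconstruction is

$$F_R(y)=\operatorname*{argmin}_z\ \frac{1}{2\sigma^2}\|y-Az\|^2+R(z).\tag{2.1}$$

We call $R$ *$(L,\mu)$-regular* if it is $L$-smooth and $A^TA/\sigma^2+\nabla^2R\succeq\mu I$ with $\mu>0$. This does not require $R$ to be convex. An error of $\varepsilon\sqrt n$ is an error of $\varepsilon$ *per pixel*.

**Learned proximal networks.** For $A=I$ we have $F_R=\operatorname{prox}_{\sigma^2R}$. An LPN is a map $f=\nabla\psi$ with $\psi=\psi_\theta+\frac\alpha2\|\cdot\|^2$, where $\psi_\theta$ is an input convex softplus network and $0<\alpha<1$. It equals $\operatorname{prox}_{\sigma^2R}$ for

$$\sigma^2R=\psi^*-\tfrac12\|\cdot\|^2+\text{const},\tag{2.2}$$

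where $\psi^*$ is the convex conjugate (Gribonval & Nikolova, 2020). The map $f$ is Lipschitz and $R$ grows quadratically (Fang et al., 2024, Appendix C.4). So $R$ can be normalized, and we call $e^{-R}$ the prior of $f$. Since $\sigma^2\nabla^2R=(\nabla^2\psi)^{-1}-I$ at corresponding points, $R$ is regular with $L=1/(\alpha\sigma^2)$.

**Learners.** A *learner* is any measurable, possibly randomized rule that maps $N$ independent clean samples and a fresh measurement $y$ to an estimate $\hat x$. This includes proximal matching, and also training a diffusion model and then optimizing with it. Probabilities are over the samples, the measurement and the learner's randomness.

## 3 Learning Proximal Operators from Samples

Let $A=I$ and $\mathcal E=\mathbb E\|x\|^2$. The proximal operator inverts the map $T=\mathrm{Id}+\sigma^2\nabla R$. Samples are informative about $R$ near typical signals $x$, and hence about the proximal operator near the inputs $T(x)$. However, integration by parts gives

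$$\mathbb E\|T(x)\|^2=\mathcal E+2\sigma^2n+\sigma^4\,\mathbb E\|\nabla R(x)\|^2,\qquad \mathbb E\|y\|^2=\mathcal E+\sigma^2n.\tag{3.1}$$

The data thus describe the operator on one shell, while we apply it on a smaller one. The shells separate when

$$\zeta=\Pr\big(\,|\|x\|^2-\mathcal E|\ge\sigma^2n/16\,\big)$$

is small. We say that the *energy concentrates* if $\zeta\le2e^{-a\sigma^4n}$ for a constant $a>0$. For $\sigma\le1$ and $\mathcal E=O(n)$, this follows from a dimension-free log-Sobolev inequality, although it only restricts the law of $\|x\|$.

**Theorem 3.1 (Twin networks).** *Let $f$ be an LPN, let $\sigma\le1$, and suppose that its prior $p$ has $\mathcal E\le\rho^2n$. Put $B=32(\rho^2+2)$ and $s^2=\mathcal E+\frac54\sigma^2n$, and define*

$$f'(y)=f(y)+\frac\alpha2\min\Big\{1,\Big(\frac{s}{\|y\|}-1\Big)_+\Big\}\,y .$$

*Then $f'=\operatorname{prox}_{-\sigma^2\log p'}$ for a density $p'$ with*

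$$\mathrm{TV}(p,p')\le\zeta+e^{-\alpha\sigma^2n/B}.$$

*Yet $\|f'(y)-f(y)\|\ge\alpha\sigma^2\sqrt n/B$ with probability at least $1-\zeta-32B/(\sigma^2n)$.*

The proof is in Appendix B.2. The twin keeps all the weights of $\psi_\theta$ and only replaces $\frac\alpha2\|y\|^2$ by another convex increasing function of $\|y\|$. If the energy concentrates, telling the two networks apart takes $e^{c\sigma^4n}$ samples, with $c$ depending on $a,\alpha,\rho$.

### 3.1 Training at the optimal sample size

We now return to a general operator $A$. Let $Q$ be the law of the reconstruction $F_R(y)$, and let $E^r$ be the open $r$-neighborhood of a Borel set $E$. For $r>0$ and $0<\delta\le1/2$, define the **overlap**

$$\omega(r,\delta)=\inf\{P(E^r):\ Q(E)\ge\delta\}>0.\tag{3.2}$$

It is the smallest chance that a training sample lands near a region containing a $\delta$-fraction of the reconstructions.

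To learn from about $1/\omega$ samples, a training rule must detect disagreements between candidates on events of probability $1/N$, rather than $1/\sqrt N$. Given candidates $R_1,\dots,R_M$, set

$$\Psi(z)=\frac{\|z\|^2z}{(L^2r^2+\|z\|^2)^2},\qquad V_{jk}=\Psi(\nabla R_k-\nabla R_j),$$

$$U_{jk}=\tfrac12\langle\nabla R_j+\nabla R_k,V_{jk}\rangle-\operatorname{div}V_{jk}.\tag{3.3}$$

**Algorithm 1 (Score tournament).**

1. Split the samples into $\nu$ equal blocks, where $\nu$ is the least odd integer above $8\log(M/\delta)$.
2. Let $\hat U_{jk}$ be the median of the block averages of $U_{jk}$.
3. Choose $\hat\jmath$ to maximize $\min_k\hat U_{jk}$, and return $\hat x=F_{R_{\hat\jmath}}(y)$.

The rule needs no normalizing constants, which an LPN does not supply.

**Theorem 3.2 (Sample complexity of MAP reconstruction).** *Let $R$ be $(L,\mu)$-regular and write $\omega=\omega(r,\delta)$.*

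*(a) For every $0<\eta<\mu$ there is a log-prior $R'$ with $\|\nabla^2(R'-R)\|\le\eta$ and the following property. If $N+1\le\delta/(8\omega)$, then under at least one of $R$ and $R'$, any given learner misses the corresponding MAP reconstruction by at least*

$$\frac{\eta r}{600\,(\|A\|^2/\sigma^2+L+\eta)}$$

*with probability at least $\delta/8$.*

*(b) Let $R_1,\dots,R_M$ be any $(L,\mu)$-regular candidates that include $R$. There is a universal constant $C$ such that, if*

$$N\ge C\Big(1+\frac{n}{L^2r^4}\Big)\frac{\log(M/\delta)}{\omega},$$

*then Algorithm 1 satisfies $\|\hat x-F_R(y)\|\le3Lr/\mu$ with probability at least $1-2\delta$.*

We prove this in Appendix B.3 and add three comments here. First, the two accuracies differ by a factor that depends only on ratios of curvatures. Second, for networks with finite-precision weights, $\log M$ is at most the number of bits. Model size therefore enters polynomially, and any exponential cost comes from $\omega$. Lastly, part (b) concerns samples, and we make no claim about running time.

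### 3.2 The cost of the correct proximal operator

We now evaluate the overlap for denoising.

**Theorem 3.3 (Error floor and noise threshold).** *Let $A=I$, let $R$ be $L$-smooth with $\mathcal E\le\rho^2n$, and suppose that $\sigma\le1$ and $\sigma^2L\le1/2$.*

*(a) If $r\ge5\sigma^2\sqrt{Ln/\delta}$, then $\omega(r,\delta)\ge\delta/2$.*

*(b) For every $r>0$, we have $\omega(r,\delta)\ge\exp(-(7L^2\sigma^4n+1)/\delta)$.*

*(c) If the energy concentrates and $r\le\sigma^2\sqrt n/B$, then $\omega(r,\delta)\le Ce^{-c\sigma^4n}$. Here $B$ is as in Theorem 3.1, and $c,C>0$ depend only on $L,\rho,a$.*

In this setting we may take $\mu=1/(2\sigma^2)$ and $\eta=L/2$, so both accuracies in Theorem 3.2 have order $\sigma^2Lr$. Fix $L,\rho,a,\delta$ and assume that the energy concentrates. An error of $C\sigma^4$ per pixel then costs a number of samples polynomial in $n$, $1/\sigma$ and $\log M$. An error of $c\sigma^4$ costs $\exp(\Theta(\sigma^4n))$, up to such polynomial factors. The transition occurs at $\sigma\asymp(\log n/n)^{1/4}$.

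Under further regularity we can identify the exponent itself.

**Theorem 3.4 (Exact exponent).** *Let $A=I$ and let $R$ be $(L,\mu)$-regular. Suppose that $P$ satisfies a Poincaré inequality with constant $C_P$, and that $\log\det(I+\sigma^2\nabla^2R)$ is $K\sqrt n$-Lipschitz. Then, for $0<\varepsilon\le1$,*

$$\Big|\log\frac1{\omega(\varepsilon\sqrt n,\delta)}-\mathrm{KL}(Q\,\|\,P)\Big|\le C(\varepsilon n+\sqrt n),$$

*where $C$ depends only on $L,\mu,\sigma,C_P,K,\delta$.*

Together with Theorem 3.2, this gives a cutoff. Fix these parameters and $\xi>0$, let $n\to\infty$, and let $\log M=e^{o(n)}$. With $e^{\mathrm{KL}(Q\|P)+\xi n}$ samples, every fixed per-pixel accuracy is attainable. With $e^{\mathrm{KL}(Q\|P)-\xi n}$ samples, some fixed accuracy is missed with constant probability, even for $M=2$. Both theorems are proved in Appendices B.4 and B.5.

## 4 Solving Inverse Problems with a Learned Prior

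One might try to avoid this cost by learning the proximal operator at very low noise and then iterating it. Fang et al. (2024) show that PnP with an LPN converges to a critical point of $\frac12\|y-Az\|^2+\lambda R(z)$. Whatever the values of $y$ and $\lambda>0$, every such point of energy at most $\rho^2n$ belongs to

$$Z(R)=\{z:\ \|z\|\le\rho\sqrt n,\ \ \nabla R(z)\perp\ker A\}.$$

The same is true for any differentiable fidelity term that depends on $z$ only through $Az$. The next result shows that finding even one point near this set is hard.

**Theorem 4.1 (Stationary reconstructions require exponentially many samples).** *Let $R$ be any $L$-smooth log-prior. Suppose that $k=\dim\ker A\ge\kappa n$ with $\kappa>0$, and fix $\rho>0$ and $0<\eta\le L$. Put*

$$\tau=\exp\Big(-\frac{\kappa^2n}{32+128L\rho^2}\Big).$$

*There are $c=c(\kappa,L,\rho,\eta)>0$ and log-priors $R_1,\dots,R_{2^k}$ with*

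$$\|\nabla^2(R_i-R)\|\le\eta,\qquad\mathrm{TV}(e^{-R_i},e^{-R})\le\tau,$$

*such that the sets $Z(R_i)$ are at mutual distance at least $2c\sqrt n$. For every learner there is an $i$ such that, under $R_i$,*

$$\Pr\big(\operatorname{dist}(\hat x,Z(R_i))<c\sqrt n\big)\le(N+2)\tau.$$

No convexity or concentration is assumed, and the bound does not depend on the noise level. For regular priors we can also find the dependence on the accuracy.

**Theorem 4.2 (The price of missing measurements).** *Let $A\in\mathbb R^{(n-k)\times n}$, with $1\le k<n$, have all its singular values in $[a_0,1]$, where $a_0>0$. Let $R$ be $(L,\mu)$-regular with $\mathcal E\le\rho^2n$. Then, for $0<\varepsilon\le1$,*

$$\Big|\log\frac1{\omega(\varepsilon\sqrt n,\delta)}-k\log\frac1\varepsilon\Big|\le Cn,$$

*where $C$ depends only on $L,\mu,\sigma,\rho,a_0,\delta$.*

The difficulty comes from choosing the MAP estimate as the target. The posterior mean can be learned without any list of candidates.

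**Proposition 4.3 (Learning the posterior mean).** *Let $\|A\|\le1$, $n\ge2$, $0<\varepsilon<1$ and $0<\delta\le1/2$. There is a learner that uses at most $n^{C/\varepsilon^4}\log(1/\delta)$ samples, with $C=C(\mu,\rho,\sigma)$, and has the following guarantee. For every prior with $\nabla^2R\succeq\mu I$ and $\mathcal E\le\rho^2n$, with probability at least $1-\delta$ it returns a map $\hat m$ such that*

$$\mathbb E_y\|\hat m(y)-\mathbb E[x\mid y]\|^2\le\varepsilon^2n.$$

For small $\eta$, the perturbations in our lower bounds preserve strong log-concavity. Hence one class of priors exhibits a polynomial cost for the mean and an exponential cost for the mode. The proofs are in Appendices B.6 to B.8.

## 5 Examples

**Gaussian priors.** If the covariance has eigenvalues $\lambda_i$, the denoised signals have variances $\lambda_i^2/(\lambda_i+\sigma^2)$. Therefore

$$\mathrm{KL}(Q\|P)=\frac12\sum_i\Big[\log\Big(1+\frac{\sigma^2}{\lambda_i}\Big)-\frac{\sigma^2}{\lambda_i+\sigma^2}\Big].$$

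When signal and noise have equal variance, the exponent is about $0.097n$.

**A nonconvex prior.** Let $R(x)=\sum_i(x_i^2/2+2\cos x_i)+\text{const}$, whose density has $2^n$ modes. It is regular for denoising whenever $\sigma<1$. It satisfies a dimension-free log-Sobolev inequality, by bounded perturbation and tensorization. Theorem 3.4 applies, and its exponent is $n$ times a one-dimensional relative entropy. This entropy is positive because (3.1) rules out $Q=P$.

**Sparse-view tomography.** The CT experiment of Fang et al. (2024) uses $200\times400$ measurements for $512^2$ pixels. Theorem 4.1 applies to this geometry with $\kappa=0.69$.

## 6 Conclusion

For finite classes of regular priors, the cost of learning MAP reconstructions is governed by how often the data resemble those reconstructions. We have shown that this happens exponentially rarely in denoising at a fixed noise level with concentrated energy, and in problems with a constant fraction of missing measurements. Our constants are not optimized, so the results describe scaling with dimension.

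A rigid model class that excludes the perturbations used here, such as the Gaussian family, may still extrapolate correctly. In that case the correctness of the learned operator rests on an assumption that subexponentially many samples cannot test.

## Appendix A: Related Works

**Learning the correct proximal operator.** Pritchard & Parhi (2026) extend the convergence theory of LPN, and Xu et al. (2026) use proximal matching for domain adaptation. Pesme et al. (2025) compute the true proximal operator of a log-concave prior, provided that the scores are accurate along the trajectory of their algorithm. Our lower bounds apply to all such methods once their networks are trained on samples.

**Atypical reconstructions.** It is known that MAP estimates do not follow the prior (Nikolova, 2007; Blau & Michaeli, 2018), and that high-density regions of diffusion models contain unrealistic images (Karczewski et al., 2025). The closest work in spirit is that of Vert et al. (2026). They find that MAP estimation with learned scores reaches the wrong high-density regions, and they attribute this to biases of training. Our results give an obstruction that is independent of the training method and measure its size.

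**Statistical lower bounds.** Classical rates for mode estimation are worst-case over a smoothness class in fixed dimension (Tsybakov, 1990). The preprint arXiv:2612.27425 gives classes in which scores at very low noise are exponentially hard to learn. Our bounds hold around each individual prior and at constant noise. Measuring difficulty by a hardest pair follows Le Cam and Donoho & Liu (1991). The overlap is related to transfer quantities in covariate shift (Kpotufe & Martinet, 2021). The passage from a concentrated likelihood ratio to an $e^{\mathrm{KL}}$ cutoff follows Chatterjee & Diaconis (2018).

**Training rules.** Algorithm 1 combines the integration by parts behind score matching (Hyvärinen, 2005) with pairwise selection (Baraud et al., 2017; Lugosi & Mendelson, 2020; Lecué & Lerasle, 2020). Its new ingredient is the field $\Psi$, for which the variance of each comparison is bounded by a multiple of its mean. Proposition 4.3 uses standard Hermite approximation and Gaussian transport. See Bizeul & Klartag (2025) for related entropy bounds.

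## Appendix B: Proofs

Throughout, $t=\sigma^2$ and $G=\nabla R$. Unspecified constants depend only on the parameters listed in the statement being proved.

### B.1 Preliminary lemmas

**Lemma B.1 (Integration by parts).** *If $R$ is $L$-smooth, then $J:=\mathbb E\|G\|^2\le Ln$. For every square-integrable $C^1$ field $V$ with bounded Jacobian, $\mathbb E\langle G,V\rangle=\mathbb E\operatorname{div}V$. If $V$ is also bounded, then*

$$\mathbb E(\langle G,V\rangle-\operatorname{div}V)^2=\mathbb E\big[\langle V,\nabla^2R\,V\rangle+\operatorname{tr}((\nabla V)^2)\big].$$

*Proof.* For a smooth compactly supported cutoff $0\le\phi\le1$,

$$\mathbb E\phi^2\|G\|^2=\mathbb E[\phi^2\Delta R+2\phi\langle\nabla\phi,G\rangle]\le Ln+2\|\nabla\phi\|_\infty(\mathbb E\phi^2\|G\|^2)^{1/2}.$$

Letting $\phi\to1$ with $\|\nabla\phi\|_\infty\to0$ gives $J\le Ln$. For smooth compactly supported $V$, the two identities follow by integrating by parts once and twice, respectively. They extend by mollification, cutoff and dominated convergence. ∎

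**Lemma B.2 (Dilation).** *Let $R$ be $L$-smooth and let $\Pi$ be an orthogonal projector of rank $k\ge1$. The set*

$$S=\{z:\ \|z\|\le\rho\sqrt n,\ \langle\Pi z,G(z)\rangle\le3k/4\}$$

*satisfies $P(S)\le\exp\big(-k^2/(32(k+L\rho^2n))\big)$.*

*Proof.* For $u>0$, the map $z\mapsto z+u\Pi z$ has determinant $(1+u)^k\ge e^{ku-ku^2/2}$. On $S$ it raises $R$ by at most $3ku/4+L\rho^2nu^2/2$. The image of $S$ has probability at most one, so

$$1\ge P(S)\exp\big(ku/4-(k+L\rho^2n)u^2/2\big).$$

Take $u=k/(4(k+L\rho^2n))$. ∎

**Lemma B.3 (Dimension-free cutoff).** *For every $E\subset\mathbb R^n$ and $r>0$ there is a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ near $E$, vanishes outside $E^r$, and satisfies $\|\nabla\chi\|\le5/r$ and $\|\nabla^2\chi\|\le100/r^2$.*

*Proof.* Assume $E\ne\emptyset$, since otherwise $\chi=0$ works. We use the regularization of Lasry & Lions (1986). Put $d=\operatorname{dist}(\cdot,E)$ and $\lambda=r/8$, and define

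$$d_1(w)=\inf_{w'}\Big\{d(w')+\frac{\|w-w'\|^2}{2\lambda}\Big\},\qquad d_2(z)=\sup_w\Big\{d_1(w)-\frac{\|z-w\|^2}{\lambda}\Big\}.$$

Both functions are $1$-Lipschitz, and $|d_2-d|\le\lambda/2$. The function $d_2+\|\cdot\|^2/\lambda$ is a supremum of affine functions, so it is convex. Also,

$$d_2(z)-\frac{\|z\|^2}\lambda=\sup_w\Big\{\Big[d_1(w)-\frac{\|w\|^2}{2\lambda}\Big]-\frac{\|2z-w\|^2}{2\lambda}\Big\}$$

is concave, because the expression in braces is jointly concave.

Mollifying at radius $r/16$ gives a smooth $1$-Lipschitz function $d_3$ with $|d_3-d|\le r/8$ and $\|\nabla^2d_3\|\le16/r$. Choose a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[7/8,\infty)$, with $|\vartheta'|\le5$ and $|\vartheta''|\le20$. Set $\chi=\vartheta(d_3/r)$. ∎

**Lemma B.4 (Indistinguishability).** *Let $h\ge0$ vanish outside $S$, and let $p'\propto pe^{-h}$. Then $\mathrm{TV}(p,p')\le P(S)$. Any event determined by $N$ samples, a measurement and a learner's randomness has probabilities under $p$ and $p'$ that differ by at most $(N+1)P(S)$.*

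*Proof.* The normalizing constant is at most one, so $p'\ge p$ outside $S$. Hence $\int(p-p')_+\le P(S)$. Now couple the $N+1$ underlying signals. ∎

**Lemma B.5 (Two shells).** *Let $A=I$ and $t\le1$, and let $R$ be $L$-smooth with $\mathcal E\le\rho^2n$. Let $s$ and $B$ be as in Theorem 3.1.*

*(i) We have $\Pr(\|T(x)\|<s)\le\zeta+\exp\big(-n/(32(1+L(\rho^2+1)))\big)$.*

*(ii) With probability at least $1-\zeta-32B/(tn)$, we have $\min\{\|y\|,s-\|y\|\}\ge2t\sqrt n/B$.*

*Proof.* (i) Suppose that $\|T(x)\|<s$ and $|\|x\|^2-\mathcal E|<tn/16$. Then $\|x\|^2\le(\rho^2+1)n$ and

$$2t\langle x,G(x)\rangle\le\|T(x)\|^2-\|x\|^2\le3tn/2.$$

Apply Lemma B.2 with $\Pi=I$.

(ii) The variable $\|y\|^2-\|x\|^2-tn$ has mean zero and variance $4t\mathcal E+2t^2n$. By Chebyshev's inequality, its absolute value exceeds $tn/16$ with probability at most $32B/(tn)$. So $|\|y\|^2-\mathcal E-tn|\le tn/8$ with the stated probability. On this event, $\|y\|\ge\sqrt{7tn/8}$ and $s-\|y\|\ge tn/(16s)$. Since $s^2\le(\rho^2+2)n$, both quantities are at least $2t\sqrt n/B$. ∎

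We record one more fact. For regular $R$, the map $H(z)=A^TAz/t+G(z)$ is a bijection with a $1/\mu$-Lipschitz inverse, and $F_R(y)=H^{-1}(A^Ty/t)$. Since $H(F_R(y))-H(x)=A^Tv/\sigma-G(x)$,

$$\mathbb E\|F_R(y)-x\|^2\le(\|A\|^2/t+L)\,n/\mu^2.\tag{B.1}$$

### B.2 Proof of Theorem 3.1

Define

$$\tilde\psi(y)=\psi(y)-\frac\alpha2\int_{\|y\|}^\infty\min\{u,(s-u)_+\}\,du,$$

so that $\nabla\tilde\psi=f'$. The radial function $\tilde\psi-\psi_\theta$ has radial derivative $\alpha u+\frac\alpha2\min\{u,(s-u)_+\}$. This derivative vanishes at zero and has slope at least $\alpha/2$. Hence $\tilde\psi$ is strongly convex and $C^1$.

Since $\tilde\psi\le\psi$, the function $h=(\tilde\psi^*-\psi^*)/t$ is nonnegative. If $\|T(z)\|\ge s$, then $\psi$ and $\tilde\psi$ have the same value at $T(z)$, and both have gradient $z$ there. So $h(z)=0$.

Let $p'\propto pe^{-h}$. By (2.2), the proximal objective of $-t\log p'$ at $y$ is $\tilde\psi^*(z)-\langle z,y\rangle$, up to a term independent of $z$. Its unique minimizer is $f'(y)$.

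The total variation bound follows from Lemmas B.4 and B.5(i), with $L=1/(\alpha t)\ge1$. Finally,

$$\|f'(y)-f(y)\|=\tfrac\alpha2\min\{\|y\|,(s-\|y\|)_+\},$$

and Lemma B.5(ii) completes the proof. ∎

### B.3 Proof of Theorem 3.2

**Lower bound.** Choose $E$ with $Q(E)\ge\delta$ and $P(E^r)\le2\omega$, and let $\chi$ be its cutoff from Lemma B.3. For some $\varphi\in\{0,\pi/2\}$, the set

$$E_0=\{z\in E:\ |\cos(z_1/r+\varphi)|\ge1/\sqrt2\}$$

has $Q(E_0)\ge\delta/2$. Put

$$h(z)=\frac{\eta r^2}{211}\,\chi(z)\big(1+\sin(z_1/r+\varphi)\big),\qquad R'=R+h+\text{const}.$$

Then $h\ge0$ and $\|\nabla^2h\|\le\frac\eta{211}(200+10+1)=\eta$. In particular, $R'$ is $(L+\eta,\mu-\eta)$-regular. On $E_0$ we have $\|\nabla h\|\ge\eta r/300$.

The gradient of the objective (2.1) for $R'$ is Lipschitz with constant $\Lambda=\|A\|^2/t+L+\eta$. It vanishes at $F_{R'}(y)$ and equals $\nabla h(F_R(y))$ at $F_R(y)$. Thus $F_R(y)\in E_0$ implies

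$$\|F_R(y)-F_{R'}(y)\|\ge\eta r/(300\Lambda).$$

In that case $\hat x$ is at least half this distance from one of the two reconstructions. By Lemma B.4, the two failure probabilities sum to at least $\delta/2-2(N+1)\omega\ge\delta/4$.

**Upper bound.** Let $R=R_j$. Fix $k$ and write $h=R_k-R$, $V=V_{jk}$ and

$$w=\langle\nabla h,V\rangle=\frac{\|\nabla h\|^4}{(L^2r^2+\|\nabla h\|^2)^2}\in[0,1],\qquad w_k=\mathbb Ew.$$

Since $U_{jk}=\langle G,V\rangle-\operatorname{div}V+w/2$, Lemma B.1 gives $\mathbb EU_{jk}=w_k/2$.

At a point of norm $u$, the Jacobian of $\Psi$ is symmetric, with tangential and radial eigenvalues

$$\frac{u^2}{(L^2r^2+u^2)^2}\qquad\text{and}\qquad\frac{u^2(3L^2r^2-u^2)}{(L^2r^2+u^2)^3}.$$

Together with $\|\nabla^2h\|\le2L$, this gives $\|\nabla V\|\le6\sqrt w/(Lr^2)$. We also have $\|V\|^2\le w/(4L^2r^2)$. The second identity in Lemma B.1 now yields

$$\mathbb EU_{jk}^2\le\Big(\frac1{2Lr^2}+\frac{72n}{L^2r^4}+\frac12\Big)w_k\le K_0w_k,\qquad K_0=1+\frac{73n}{L^2r^4}.$$

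Let $N_0$ be the block size. A block average deviates from its mean by more than $2\sqrt{K_0w_k/N_0}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-\nu/8}$. Hence, with probability at least $1-\delta$, for all $k$,

$$\hat U_{jk}\ge\frac{w_k}2-2\sqrt{\frac{K_0w_k}{N_0}}\ge\frac{w_k}4-\frac{4K_0}{N_0}.\tag{B.2}$$

On this event, the selection rule gives $\hat U_{\hat\jmath j}\ge\min_k\hat U_{jk}\ge-4K_0/N_0$. The matrix $\hat U$ is antisymmetric, because $\Psi$ is an odd function and $\nu$ is odd. So $\hat U_{j\hat\jmath}\le4K_0/N_0$, and (B.2) gives $w_{\hat\jmath}\le32K_0/N_0$.

Take $h=R_{\hat\jmath}-R$. Since $w\ge1/4$ wherever $\|\nabla h\|\ge Lr$,

$$P(\|\nabla h\|\ge Lr)\le128K_0/N_0<\omega$$

when the universal constant $C$ is large enough. Let $E=\{\|\nabla h\|\ge3Lr\}$. As $\nabla h$ is $2L$-Lipschitz, $E^r\subset\{\|\nabla h\|\ge Lr\}$. Definition (3.2) therefore forces $Q(E)<\delta$. When $F_R(y)\notin E$, strong convexity of the selected objective gives

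$$\|\hat x-F_R(y)\|\le\|\nabla h(F_R(y))\|/\mu\le3Lr/\mu.\qquad∎$$

### B.4 Proof of Theorem 3.3

Put $u=tL\le1/2$ and $F=F_R$. Let $P_b$ be the law of $x_b=x+\sqrt b\,v$, with density $p_b$ and Fisher information $J_b$. Let $\mathsf h$ denote differential entropy.

**Heat flow estimates.** We have $-\nabla\log p_b(x_b)=\mathbb E[G(x)\mid x_b]$. Comparing this conditional expectation with the predictor $G(x_b)$ gives

$$J-L^2bn\le J_b\le J.$$

The heat flow solves the continuity equation with velocity $-\frac12\nabla\log p_b$, so its Wasserstein speed is at most $\frac12\sqrt{J_b}$ (Ambrosio et al., 2008, Theorem 8.3.1). De Bruijn's identity states that $\frac d{db}\mathsf h(P_b)=J_b/2$. Therefore

$$W_2(P,P_t)\le\tfrac t2\sqrt J,\qquad\mathsf h(P_t)\ge\mathsf h(P)+\tfrac12tJ-\tfrac14u^2n.\tag{B.3}$$

Let $g(y)=G(F(y))=(y-F(y))/t$ and $\gamma^2=\mathbb E\|g(y)\|^2$. By (B.3), the $L^2$ norm of $G(y)$ is within $u\sqrt J/2$ of $\sqrt J$. Since $\|G(y)-g(y)\|\le u\|g(y)\|$, we obtain

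$$(1-\tfrac32u)\sqrt J\le\gamma\le\tfrac52\sqrt J.\tag{B.4}$$

**Part (a).** We have $W_2(P,Q)\le W_2(P,P_t)+t\gamma\le3t\sqrt{Ln}$. An optimal coupling and Markov's inequality give $P(E^r)\ge Q(E)-9t^2Ln/r^2$. This is at least $\delta/2$ whenever $Q(E)\ge\delta$.

**Part (b).** The change of variables $z=F(y)$ gives

$$\mathrm{KL}(Q\|P)=\mathbb ER(F(y))-\mathsf h(P_t)+\mathbb E\log\det\big(I+t\nabla^2R(F(y))\big).$$

Taylor expansion along the optimal coupling in (B.3), and then between $F(y)$ and $y$, gives

$$\mathbb ER(y)\le\mathsf h(P)+\tfrac12tJ+\tfrac18utJ,\qquad\mathbb ER(F(y))\le\mathbb ER(y)-t\gamma^2+\tfrac12ut\gamma^2.$$

If $\lambda_i\in[-u,u]$ are the eigenvalues of $t\nabla^2R(F(y))$, then

$$\sum_i\log(1+\lambda_i)\le\sum_i\frac{\lambda_i}{1+\lambda_i}+2u^2n=t\operatorname{div}g(y)+2u^2n.$$

Applying Lemma B.1 for each fixed $v$ gives $\mathbb E\operatorname{div}g(y)=\mathbb E\langle G(x),g(y)\rangle\le\gamma\sqrt J$. We add these bounds and use (B.3), (B.4) and $tJ\le un$:

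$$\mathrm{KL}(Q\|P)\le\tfrac38u^2n+t\gamma(\sqrt J-\gamma)+\tfrac12ut\gamma^2+2u^2n\le\big(\tfrac38+\tfrac32+\tfrac{25}8+2\big)u^2n=7u^2n.$$

By data processing, $Q(E)\log(1/P(E))\le\mathrm{KL}(Q\|P)+\log2$ for every $E$. This proves (b).

**Part (c).** The claim is trivial when $t^2n$ is below any fixed constant. When $t^2n$ is large, Lemma B.5(ii) and the identity $T(F(y))=y$ show that

$$E=\{z:\ \|T(z)\|\le s-2t\sqrt n/B\}$$

has $Q(E)\ge1/2$. The map $T$ is $\frac32$-Lipschitz, so $E^r\subset\{\|T\|<s\}$. Lemma B.5(i) then gives $\omega(r,\delta)\le2e^{-at^2n}+e^{-cn}$, which suffices since $t\le1$. ∎

### B.5 Proof of Theorem 3.4

The log-likelihood ratio is

$$\ell=\log\frac{dQ}{dP}=R+\log p_t\circ T+\log\det\nabla T.$$

Its local Lipschitz constant at $z$ is at most

$$\Gamma(z)=\|G(z)\|+(1+tL)\|\nabla\log p_t(T(z))\|+K\sqrt n.$$

The posterior is $\mu$-strongly log-concave, so its covariance is at most $I/\mu$ (Brascamp & Lieb, 1976). Hence

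$$\nabla^2\log p_t(y)=\operatorname{Cov}(x\mid y)/t^2-I/t$$

is bounded, and $\Gamma$ is $C$-Lipschitz. By (B.1) and $J_t\le J\le Ln$, we also have $\mathbb E_Q\Gamma^2\le Cn$.

The law $P_t$ has Poincaré constant at most $C_P+t$, and $Q$ is its image under a $1/(t\mu)$-Lipschitz map. Therefore $\operatorname{Var}_Q\ell\le Cn$. Write $D=\mathbb E_Q\ell=\mathrm{KL}(Q\|P)$.

For a large constant $C$, the set $E=\{\ell\ge D-C\sqrt n,\ \Gamma\le C\sqrt n\}$ has $Q(E)\ge1/2$. On its $\varepsilon\sqrt n$-neighborhood we have $\ell\ge D-C'(\sqrt n+\varepsilon n)$. Since $dP=e^{-\ell}dQ$,

$$\omega(\varepsilon\sqrt n,\delta)\le\exp\big(-D+C'(\sqrt n+\varepsilon n)\big).$$

Conversely, let $Q(E)\ge\delta$. By Chebyshev's inequality, the part of $E$ on which $\ell\le D+C\sqrt{n/\delta}$ has $Q$-measure at least $\delta/2$. Thus

$$P(E)\ge\tfrac\delta2\exp\big(-D-C\sqrt{n/\delta}\big),$$

which gives the matching lower bound on $\omega$. ∎

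### B.6 Proof of Theorem 4.1

Let $\Pi$ be the orthogonal projector onto $\ker A$. Put $\varepsilon=\min\{\rho,\,3\kappa/(16L\rho)\}$ and $r=\varepsilon\sqrt n$, and let

$$E=\{z:\ \|z\|\le\rho\sqrt n,\ \|\Pi G(z)\|\le Lr\}.$$

On $E^r$ we have $\|z\|\le2\rho\sqrt n$ and $\|\Pi G(z)\|\le2Lr$. Hence $\langle\Pi z,G(z)\rangle\le4L\rho\varepsilon n\le3k/4$ there, and Lemma B.2 gives $P(E^r)\le\tau$.

Let $\chi$ be the cutoff of $E$ and put $b=\eta r^2/(410\rho\sqrt n)$. For $e$ in the unit ball of $\ker A$, define

$$h_e(z)=b\,\chi(z)\big(\langle e,z\rangle+2\rho\sqrt n\big),\qquad R_e=R+h_e+\text{const}.$$

The last factor of $h_e$ lies in $[0,4\rho\sqrt n]$ on $E^r$. Using $r\le\rho\sqrt n$, we get

$$h_e\ge0,\qquad\|\nabla^2h_e\|\le\frac{410\,b\rho\sqrt n}{r^2}=\eta,\qquad\|\nabla h_e\|\le\frac{21\,b\rho\sqrt n}r\le Lr.$$

Lemma B.4 gives the total variation bound.

Let $z\in Z(R_e)$. Then $\|\Pi G(z)\|=\|\Pi\nabla h_e(z)\|\le Lr$, so $z\in E$. Since $\chi=1$ near $E$, it follows that $\Pi G(z)=-be$. The map $G$ is $L$-Lipschitz, and therefore

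$$\operatorname{dist}(Z(R_e),Z(R_{e'}))\ge b\|e-e'\|/L.$$

By volume comparison, the unit ball of $\ker A$ contains $2^k$ points at mutual distance at least $1/2$. Use these points as indices, and set $c=\eta\varepsilon^2/(1640L\rho)$, so that $2c\sqrt n=b/(2L)$.

The events $\{\operatorname{dist}(\hat x,Z(R_e))<c\sqrt n\}$ are then disjoint. Under $R$, one of them has probability at most $2^{-k}\le\tau$. By Lemma B.4, its probability under the corresponding $R_e$ is at most $(N+2)\tau$. ∎

### B.7 Proof of Theorem 4.2

Put $r=\varepsilon\sqrt n$ and $m=n-k$, and let $\Pi$ project onto $\ker A$. A $k$-dimensional ball of radius $u$ has volume between $(cu/\sqrt k)^k$ and $(Cu/\sqrt k)^k$, and $1\le(n/k)^k\le e^n$.

**Upper bound on $\omega$.** The set $E=\{\Pi G=0\}$ has $Q(E)=1$, and $E^r\subset\{\|\Pi G\|\le Lr\}$. On each translate of $\ker A$, the Hessian of $R$ lies between $\mu I$ and $LI$. So the conditional density on that translate is at most $(L/2\pi)^{k/2}$, and the section of $E^r$ lies in a ball of radius $Lr/\mu$. It follows that $P(E^r)\le e^{Cn}\varepsilon^k$.

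**Lower bound on $\omega$.** Let $Q(E)\ge\delta$. By (B.1) and Markov's inequality, the set

$$S=\{y:\ F_R(y)\in E,\ \|F_R(y)\|\le C\sqrt n\}$$

has probability at least $\delta/2$. The density of $y$ is at most $(2\pi t)^{-m/2}$, so $S$ has volume at least $e^{-Cn}$. Consequently,

$$W=\{A^Ty/t+w:\ y\in S,\ w\in\ker A,\ \|w\|<\mu r\}$$

has volume at least $e^{-Cn}\varepsilon^k$. The same bound holds for $H^{-1}(W)$, with a larger constant, because $H$ is $C$-Lipschitz. Since $H^{-1}$ is $1/\mu$-Lipschitz, $H^{-1}(W)$ lies in $E^r$ and in the centered ball of radius $C\sqrt n$.

For $z$ in this ball, averaging the Taylor bound around $x$ and using Lemma B.1 gives

$$R(z)\le\mathsf h(P)-n+\tfrac L2\mathbb E\|z-x\|^2\le Cn.$$

Here we used $\mathsf h(P)\le\frac n2\log(2\pi e\rho^2)$. Hence $P(E^r)\ge e^{-Cn}\varepsilon^k$. ∎

### B.8 Proof of Proposition 4.3

**A net of priors.** By the contraction theorem of Caffarelli (2000), every prior with $\nabla^2R\succeq\mu I$ is the image of $\mathcal N(0,I)$ under a $\mu^{-1/2}$-Lipschitz map $\Phi$. Truncating the Hermite expansion of $\Phi$ at degree $d$ has squared $L^2$ error at most

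$$\mathbb E\|\nabla\Phi\|_F^2/(d+1)\le n/(\mu(d+1)).$$

The truncations lie in a ball of radius $\rho\sqrt n$ in a space of dimension at most $n(n+1)^d$. For $0<\xi<1$, take $d=\lceil9/(\mu\xi^2)\rceil$. Cover this ball by cells of diameter $\xi\sqrt n/3$, and pick one prior for each occupied cell. This gives a $W_2$-net $P^1,\dots,P^M$ of the class, with radius $\xi\sqrt n$ and $\log M\le n^{C/\xi^2}$.

**Approximation.** Let $m_P$ be the posterior mean under $P$. Its Jacobian is $\operatorname{Cov}(x\mid y)A^T/t$, so it is $\beta$-Lipschitz with $\beta=1/(\mu t)$. For any $\beta$-Lipschitz map $f$, the root risk

$$\mathcal R_P(f)=\big(\mathbb E_P\|f(Ax+\sigma v)-x\|^2\big)^{1/2}$$

is $(1+\beta)$-Lipschitz in $P$ with respect to $W_2$. Let $P^j$ be the net point nearest to $P$. Optimality of $m_{P^j}$ under $P^j$ gives

$$\mathcal R_P(m_{P^j})\le\mathcal R_P(m_P)+2(1+\beta)\xi\sqrt n.$$

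Since $\mathcal R_P(m_P)\le\rho\sqrt n$, the excess squared risk of $m_{P^j}$ is at most $\varepsilon^2n/2$ when $\xi=c\varepsilon^2$.

**Selection.** For every candidate, $\|m_{P^i}(Ax+\sigma v)-x\|$ is a $C$-Lipschitz function of a standard Gaussian vector, and its $L^2$ norm is at most $C\sqrt n$. By Gaussian concentration, its fourth moment is at most $Cn^2$.

Simulate a measurement from each clean sample. With $C\varepsilon^{-4}\log(M/\delta)$ samples, medians of means estimate all the squared risks within $\varepsilon^2n/4$, with probability at least $1-\delta$. The candidate $\hat m$ with the smallest estimate then satisfies

$$\mathbb E_y\|\hat m(y)-m_P(y)\|^2=\mathcal R_P(\hat m)^2-\mathcal R_P(m_P)^2\le\varepsilon^2n.\qquad∎$$
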